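# The Effect of Centering on Kernel Support Estimation

Claude

*Autonomous unpublished manuscript*

A spectral support estimator can be computed with or without centering the data in the feature space, and for separating kernels both versions are consistent. We ask how far apart their decision functions can be. For the Abel kernel we prove that centering at most doubles the squared residual, for every distribution, bandwidth and dimension, and that the constant 2 is optimal. For the $\ell_1$-kernel, which is also separating, the best constant is exponential in the dimension. For the Gaussian kernel in two or more variables there is no such constant: we exhibit convex hypersurfaces that are learnable with centering and not without it. As a by-product, adding one point to a finite Euclidean set at most doubles its magnitude.

**Keywords: support estimation, Kernel PCA, centering, separating kernels, magnitude, kriging**

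## 1. INTRODUCTION

Support estimation is the task of recovering, from a random sample, the smallest closed set that carries a probability distribution. Hoffmann [1] proposed to use Kernel Principal Component Analysis (KPCA) for this purpose, accepting a point when its reconstruction error in the feature space is small. De Vito et al. [2] proved consistency for a class of such estimators built on the non-centered second moment, provided that the kernel is *separating*. Rudi et al. [3] proved the same for the covariance operator, and suggested treating centering as a choice left to the user.

This leaves open how much the choice matters. The two operators differ only by rank one, but the estimators depend on the bottom of the spectrum, where a small perturbation may have a large relative effect. In this paper we answer the question for three kernels discussed in [3], and the three answers are different.

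The next subsection outlines the results and the related literature. Section 2 fixes the setting and section 3 defines the estimators. The theorems are proved in section 4, and section 5 translates them into statements on Gram matrices. Four technical lemmas are proved in the Appendix.

### 1.1. Sketch of the Main Results and Previous Works

Let $\Phi$ be the feature map of a kernel $K$ on $\mathbb R^d$, and let $C$ be the support. For any admissible filter, the squared residuals used in [2] and [3] converge, as the sample grows, to

$$D_0(x)=\operatorname{dist}\big(\Phi(x),\operatorname{span}\Phi(C)\big)^2,\qquad D_0^c(x)=\operatorname{dist}\big(\Phi(x),\operatorname{aff}\Phi(C)\big)^2,$$

respectively, where aff denotes the affine hull. A support is *learnable* by either method if it is the zero set of the corresponding function. Clearly $D_0\le D_0^c$. We call *centering constant* the infimum $\kappa(K)$ of the numbers $\kappa$ such that

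$$D_0^c(x)\le\kappa\,D_0(x)\qquad\text{for all compact } C\neq\emptyset \text{ and all } x.$$

It is infinite if there is no such number, and it does not depend on the bandwidth. We prove the following, where $c>0$ is an absolute constant.

| Kernel | Separating | Centering constant |
|---|---|---|
| Abel | yes | $\kappa=2$ for every $d$ |
| $\ell_1$ | yes | $2^{cd}\le\kappa\le 2^d+2$ |
| Gaussian, $d\ge2$ | no | $\kappa=\infty$, and the learnable sets differ |

The upper bounds also hold for each finite sample with Tikhonov regularization.

Earlier comparisons of centered and non-centered PCA concern eigenvalues and eigenvectors, in particular interlacing; see Cadima and Jolliffe [4] and Honeine [5]. Such relations hold for every kernel, so they do not distinguish the three cases above.

The closest results belong to the theory of *magnitude*, an invariant of metric spaces introduced by Leinster [6] and described variationally by Meckes [7]. For finite $C$, the ratio $D_0^c(x)/D_0(x)$ is the factor by which the magnitude grows when $x$ is added. This identity is not new. It is a form of the classical relation between ordinary and simple kriging variances [8], and Devriendt [9] and Asao and Gomi [10] have related magnitude to centered Gram matrices and affine hulls. Our contribution is to bound the ratio. Andreeva et al. [11] showed that magnitude is submodular on the line, whereas in high dimension a single point can increase it by an arbitrarily large amount. We show that the *relative* increase has the same optimal bound in every dimension.

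Three ideas are borrowed from other areas. Lemma 1 adapts a standard computation for complete Nevanlinna–Pick kernels [12]. The amplification step in Theorem 2 uses Smolensky's degree reduction for parity [13]. Lemma 4 follows the proof of Hardy's uncertainty principle [14].

## 2. MATHEMATICAL ASSUMPTIONS

### 2.1. Kernels and Multipliers

After a dilation of $\mathbb R^d$, the Abel, $\ell_1$ and Gaussian kernels are

$$e^{-|x-y|},\qquad e^{-|x-y|_1},\qquad e^{-|x-y|^2/2}.$$

Throughout, $K$ is one of them, $\mathcal H$ is its real reproducing kernel Hilbert space on $\mathbb R^d$, and $\Phi(x)=K_x=K(\cdot,x)$. Note that $0<K\le1$ and $\|K_x\|=1$.

We write $G\succeq0$ if $G$ is a positive semidefinite kernel. Sums, products and pointwise limits preserve this property. We use two standard facts [15].

- Multiplication by a function $\sigma$ is an operator $S$ on $\mathcal H$ with $\|S\|^2\le b$ if and only if $(b-\sigma(z)\sigma(w))K(z,w)\succeq0$. In this case $S^*K_y=\sigma(y)K_y$.
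- A function $f$ belongs to $\mathcal H$ with $\|f\|\le b$ if and only if $|\sum c_if(z_i)|\le b\,\|\sum c_iK_{z_i}\|$ for all finite sums.

### 2.2. Covariance Operators

Let $P$ be a probability measure with compact support $C$. It may be either the distribution of the data or an empirical measure. Set

$$\mu=\int K_y\,dP(y),\qquad T=\int K_y\otimes K_y\,dP(y),\qquad T^c=T-\mu\otimes\mu .$$

Here $\langle Tf,f\rangle$ is the second moment of $f$ and $\langle T^cf,f\rangle$ is its variance. Hence $\ker T$ consists of the functions that vanish on $C$, and $\ker T^c$ of those that are constant on $C$. If $Q$ and $Q^c$ are the orthogonal projectors onto these null spaces, then

$$D_0(x)=\|QK_x\|^2,\qquad D_0^c(x)=\|Q^c(K_x-\mu)\|^2 .$$

In particular, if a non-zero $g\in\mathcal H$ equals a constant $b$ on $C$, then

$$D_0^c(x)\ge (g(x)-b)^2/\|g\|^2, \tag{1}$$

with equality if $g$ spans $\ker T^c$.

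## 3. THE TWO ESTIMATORS

For $\lambda>0$ define

$$D_\lambda(x)=\lambda\langle(T+\lambda)^{-1}K_x,K_x\rangle,\qquad D^c_\lambda(x)=\lambda\langle(T^c+\lambda)^{-1}(K_x-\mu),K_x-\mu\rangle .$$

By the spectral theorem, these functions tend to $D_0$ and $D_0^c$ as $\lambda\to0$. When $P$ is the empirical measure, the set estimators are

$$\widetilde C(\tau)=\{x\mid D_\lambda(x)\le\tau^2\},\qquad \widehat C(\tau)=\{x\mid D^c_\lambda(x)\le\tau^2\}.$$

The first is the estimator of [2] with the Tikhonov filter $\sigma/(\sigma+\lambda)$. The second is the estimator of [3] with the filter $r(\sigma)=1-\sqrt{\lambda/(\sigma+\lambda)}$. Since $2r-r^2$ is the Tikhonov filter, this is the pairing described in section 3 of [3], and centering is the only difference between the two.

## 4. MAIN RESULTS

### 4.1. Variational Characterization

For $\lambda>0$ and $h\in\mathcal H$, set

$$\mathcal E(h)=\|h\|^2+\frac1\lambda\int(1-h)^2\,dP,\qquad M=\min_h\mathcal E(h),\qquad M(x)=\min_{h(x)=1}\mathcal E(h).$$

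**Proposition 1.** *For all $P$, $x$ and $\lambda>0$,*

$$D^c_\lambda(x)+\lambda=\frac{M(x)}{M}\,D_\lambda(x). \tag{2}$$

*Proof:* Put $W=(T+\lambda)^{-1}$, $a=\langle WK_x,K_x\rangle$, $\eta=\langle W\mu,K_x\rangle$ and $\beta=\langle W\mu,\mu\rangle$. Completing the square gives

$$\lambda\mathcal E(h)=1-\beta+\langle(T+\lambda)(h-W\mu),h-W\mu\rangle .$$

Hence $\lambda M=1-\beta>0$ and $\lambda M(x)=1-\beta+(1-\eta)^2/a$. By the Sherman–Morrison formula, $(T^c+\lambda)^{-1}=W+(W\mu\otimes W\mu)/(1-\beta)$. Therefore

$$\frac{D_\lambda^c(x)}\lambda+1=a-2\eta+\beta+\frac{(\eta-\beta)^2}{1-\beta}+1=a+\frac{(1-\eta)^2}{1-\beta}=a\,\frac{M(x)}M .$$

Since $D_\lambda(x)=\lambda a$, this is (2). ∎

The next result reduces the comparison to an inequality in which neither $P$ nor $\lambda$ appears.

**Proposition 2.** *Let $\kappa\ge2$. Assume that, for all $h\in\mathcal H$ and $x,y\in\mathbb R^d$, the function $(1-K_x)h$ is in $\mathcal H$ and*

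$$\|(1-K_x)h\|^2+h(y)^2\le\kappa\|h\|^2. \tag{3}$$

*Then $D^c_\lambda\le\kappa D_\lambda$ for all $P$ and all $\lambda\ge0$.*

*Proof:* Let $\lambda>0$, let $h$ minimize $\mathcal E$, and set $g=K_x+(1-K_x)h$. The second summand vanishes at $x$, so it is orthogonal to the first and $g(x)=1$. Moreover $|1-g|=(1-K_x)|1-h|\le|1-h|$. Integrating (3) with respect to $dP(y)$ and using $\kappa\ge2$, we obtain

$$M(x)\le\mathcal E(g)\le 1+\kappa M-\int\Big(h^2+\frac{(1-h)^2}\lambda\Big)dP .$$

The integrand is at least $1/(1+\lambda)$. Since $|h|\le\|h\|$ pointwise, the same bound gives $M\ge1/(1+\lambda)$. Thus

$$M(x)\le\kappa M+\frac\lambda{1+\lambda}\le(\kappa+\lambda)M .$$

Equation (2) and $D_\lambda\le1$ now give $D_\lambda^c\le\kappa D_\lambda$. The case $\lambda=0$ follows by taking the limit. ∎

### 4.2. The Abel Kernel

**Theorem 1.** *Let $K$ be the Abel kernel on $\mathbb R^d$. For all $P$, $x$ and $\lambda\ge0$,*

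$$D_\lambda(x)-\lambda\le D^c_\lambda(x)\le2D_\lambda(x). \tag{4}$$

*The constant 2 is optimal for every $d$ and $\lambda$. In particular $\kappa(K)=2$ and, for every sample and threshold,*

$$\widetilde C\big(\tau/\sqrt2\big)\subset\widehat C(\tau)\subset\widetilde C\big(\sqrt{\tau^2+\lambda}\big).$$

*Proof:* The lower bound follows from (2), because $M(x)\ge M$. For the upper bound we prove (3) with $\kappa=2$, using Lemmas 1–3 of the Appendix.

Fix $x,y$, and put $q=K(x,y)$ and $t=1-q$. Let $S$ be multiplication by $1-K_x$. Lemmas 1 and 2 give $\|S\|^2\le4/3$, so that $R=(2-SS^*)^{-1}$ exists and $\|R\|\le3/2$. Define

$$v=SK_y-tK_y=(q-K_x)K_y .$$

Since $v(y)=0$, we have $v\perp K_y$ and $\|v\|^2=\|K_xK_y\|^2-q^2$. Lemma 3 yields

$$3\|v\|^2\le2q+3q^2-4q^3+q^4=(1-t^2)(2-t^2). \tag{5}$$

From $S^*K_y=tK_y$ we get $R^{-1}K_y=(2-t^2)K_y-tv$, and hence

$$(2-t^2)\,SK_y=tR^{-1}K_y+2v .$$

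By $v\perp K_y$ and (5),

$$\begin{aligned}(2-t^2)^2\langle RSK_y,SK_y\rangle&=t^2(2-t^2)+4\langle Rv,v\rangle\\&\le t^2(2-t^2)+2(1-t^2)(2-t^2)=(2-t^2)^2 .\end{aligned}$$

The identity $(2-S^*S)^{-1}=\frac12(I+S^*RS)$ then shows that $\langle(2-S^*S)^{-1}K_y,K_y\rangle\le1$. By the Cauchy–Schwarz inequality,

$$h(y)^2=\langle h,K_y\rangle^2\le\langle(2-S^*S)h,h\rangle=2\|h\|^2-\|Sh\|^2,$$

which is (3). Proposition 2 completes the proof of (4), and the inclusions follow.

For optimality take $P=\delta_y$. Then $D_\lambda(x)=1-q^2/(1+\lambda)$ and $D_\lambda^c(x)=2(1-q)$, whose ratio tends to 2 as $|x-y|\to\infty$. ∎

Thus the extreme case is a single training point seen from far away. No configuration, in any dimension, makes centering matter more.

### 4.3. The $\ell_1$-Kernel

The separating property does not explain Theorem 1, as the next result shows.

**Theorem 2.** *Let $K$ be the $\ell_1$-kernel on $\mathbb R^d$. There is an absolute constant $c>0$ such that*

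$$2^{cd}\le\kappa(K)\le2^d+2 .$$

*Moreover, $D^c_\lambda\le(2^d+2)D_\lambda$ for all $P$ and $\lambda\ge0$.*

*Proof:* We start with the upper bound. Put $\varepsilon=2^d$. Up to the same constant factor, the Fourier transforms of $K$ and $K^2$ are $\prod_i(1+\xi_i^2)^{-1}$ and $\prod_i2(4+\xi_i^2)^{-1}$. Hence $\varepsilon K-K^2\succeq0$, and

$$\frac K{\varepsilon+K}=(\varepsilon K-K^2)\sum_{j\ge0}\frac{K^{2j}}{\varepsilon^{2j+2}}\succeq0 .$$

Lemma 1 and $h(y)^2\le\|h\|^2$ give (3) with $\kappa=2+\varepsilon$, so Proposition 2 applies.

The lower bound takes two steps.

*Step 1.* For large $N$, we construct a finite set $A\subset\mathbb R^{2N}$ and a function $g\in\mathcal H$ such that

$$g=1\text{ on }A,\qquad g(0)=-1,\qquad\|g\|^2=O(N),\qquad\delta:=\operatorname{dist}(K_0,\operatorname{span}\Phi(A))=O(N^{-3/2}). \tag{6}$$

Let $a=(\ln2)/11$ and $\rho=\sqrt{e^{2a}-1}$. For $I\subset\{1,\dots,2N\}$, let $y_I$ have coordinates $a$ on $I$ and $0$ elsewhere. In one variable, $e^aK_a-K_0$ is orthogonal to $K_0$ and has norm $\rho$. Taking tensor products, we obtain an orthonormal family $\{e_J\}$, indexed by the subsets of $\{1,\dots,2N\}$, with $e_\emptyset=K_0$ and

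$$e^{a|I|}K_{y_I}=\sum_{J\subset I}\rho^{|J|}e_J .$$

Say that a subset has type $(j,k)$ if it contains $j$ of the first $N$ indices and $k$ of the last $N$. For $t=1,\dots,6$, put

$$j_t=2^t+1,\qquad k_t=11t-j_t\ge0 .$$

Let $A_t$ consist of the points $y_I$ with $I$ of type $(j_t,k_t)$, and let $A=\bigcup_tA_t$. The function

$$g=-e_\emptyset+\rho^{-1}\sum_{i\le N}e_{\{i\}}$$

equals $2^{-t}(j_t-1)=1$ on $A_t$. Also $g(0)=-1$ and $\|g\|^2=1+N/\rho^2$.

Let $w_t$ be the average of $2^tK_y$ over $y\in A_t$. For $J$ of type $(j,k)$,

$$\langle w_t,e_J\rangle=\rho^{j+k}\binom{j_t}{j}\binom{k_t}{k}\Big/\left[\binom Nj\binom Nk\right].$$

A non-zero polynomial of degree at most 2, evaluated at $(j_t,k_t)$, is a non-trivial combination of $1,t,t^2,2^t,t2^t,4^t$. By Rolle's theorem such a combination has at most five real zeros. Thus the six evaluations form a basis of the dual of this six-dimensional polynomial space. There are therefore numbers $c_1,\dots,c_6$, independent of $N$, with

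$$\sum_tc_t\,p(j_t,k_t)=p(0,0)\qquad\text{whenever }\deg p\le2 .$$

It follows that $K_0-\sum_tc_tw_t$ is orthogonal to all $e_J$ with $|J|\le2$. The remaining types satisfy $3\le j+k\le66$, and each contributes $O\big(\binom Nj^{-1}\binom Nk^{-1}\big)=O(N^{-3})$ to its squared norm. This proves (6). From now on, fix $N$ so large that $2\delta\|g\|^2\le1/2$.

*Step 2.* Let $L$ be odd. The feature space of $(\mathbb R^{2N})^L$ is the $L$-th tensor power of that of $\mathbb R^{2N}$. Let $C$ be the set of tuples in $(A\cup\{0\})^L$ that have an even number of entries equal to $0$. Then $g^{\otimes L}$ equals $1$ on $C$ and $-1$ at the origin. By (1),

$$D_0^c(0)\ge4\|g\|^{-2L}. \tag{7}$$

Let $w$ be the projection of $K_0$ onto $\operatorname{span}\Phi(A)$. For $s\in\{-1,1\}^L$ write $s_J=\prod_{i\in J}s_i$ and $\chi(s)=s_1\cdots s_L$, and expand

$$V(s)=\bigotimes_{i=1}^L\Big(\frac{K_0+w}2+s_i\frac{K_0-w}2\Big)=\sum_{J\subset\{1,\dots,L\}}s_JV_J,\qquad\|V_J\|\le(\delta/2)^{|J|}.$$

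If $\chi(s)=-1$, an even number of factors equal $K_0$ and the others equal $w$, so $V(s)\in\operatorname{span}\Phi(C)$. By Fourier inversion on $\{-1,1\}^L$, this span therefore contains

$$V_J-V_{J^c}=2^{-L}\sum_ss_J(1-\chi(s))V(s).$$

The feature vector of the origin is $V(1,\dots,1)=\sum_JV_J$. Subtracting $V_J-V_{J^c}$ for all $|J|<L/2$ leaves $2\sum_{|J|>L/2}V_J$, whose norm is at most $2^L(\delta/2)^{L/2}$. Hence $D_0(0)\le(2\delta)^L$. Together with (7), this gives

$$\kappa(K)\ge4\,(2\delta\|g\|^2)^{-L}\ge2^{L+2}.$$

By adding zero coordinates, the bound holds whenever $d\ge2NL$. Taking the largest admissible odd $L$ gives $\kappa(K)\ge2^{d/(2N)}$ for $d\ge2N$. For smaller $d$, one-point supports give $\kappa(K)\ge2$, as in Theorem 1. The claim follows with $c=1/(2N)$. ∎

### 4.4. The Gaussian Kernel

For a separating kernel, $D_0$ and $D_0^c$ have the same zeros [2, 3]. For the Gaussian kernel even this fails. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$ and set

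$$\phi(z)=e^{-z^2}\,\frac{\sinh z}z,\qquad g(x)=\phi(x_1)\,e^{-|x'|^2/2}.$$

The function $g$ is strictly log-concave, with maximum $g(0)=1$. For $0<b<1$, the level set $\{g=b\}$ is thus an analytic hypersurface that bounds a convex body. It shrinks to a point as $b\to1$.

**Theorem 3.** *Let $K$ be the Gaussian kernel on $\mathbb R^d$, $d\ge2$, and let $P$ have support $C=\{g=b\}$ with $0<b<1$. Then $g\in\mathcal H$ and, for all $x\in\mathbb R^d$,*

$$D_0(x)=0,\qquad D_0^c(x)=\frac{(g(x)-b)^2}{\|g\|^2}.$$

*Hence $C$ is learnable with centering and not without it, and $\kappa(K)=\infty$.*

*Proof:* The squared norm of $\mathcal H$ is a constant multiple of $\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi$. Consequently, each $f\in\mathcal H$ tends to zero at infinity and extends to an entire function with $|f(x+iy)|\le\|f\|e^{|y|^2}$. In one variable, $\mathcal H$ contains the convolution of $e^{-x^2}$ with any $L^2$ function, and in particular

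$$\phi(x)=\int_{-1/2}^{1/2}e^{u^2}e^{-(x-u)^2}du .$$

Taking tensor products shows that $g\in\mathcal H$.

We claim that any $f\in\mathcal H$ that vanishes on $C$ is zero. Assume first that $d=2$, and write

$$f(z_1,z_2)=f_0(z_1,z_2^2/2)+z_2\,f_1(z_1,z_2^2/2)$$

with $f_0,f_1$ entire. For real $z_1$ near $0$, the number $w=\ln(\phi(z_1)/b)$ is positive, and both points $(z_1,\pm\sqrt{2w})$ lie on $C$. Hence

$$f_j\big(z_1,\ln(\phi(z_1)/b)\big)=0,\qquad j=0,1 .$$

These identities persist when the logarithm is continued along any path in the connected set $\mathbb C\setminus\phi^{-1}(0)$. Since $\phi$ has a simple zero at $i\pi$, every branch of the logarithm is reached in this way. Therefore $f(z_1,z_2)=0$ at all *complex* solutions of $\phi(z_1)=be^{z_2^2/2}$.

Fix a real $x_2$ such that $b'=be^{x_2^2/2}$ is not a critical value of $\phi$. This excludes only countably many $x_2$. The zeros of $\phi-b'$ are then simple, so $f(\cdot,x_2)/(\phi-b')$ is entire. Lemma 4 gives $f(\cdot,x_2)=0$, and $f=0$ by continuity. For $d>2$, apply the same argument to $f(z_1,z_2\omega)$ for each unit vector $\omega\in\mathbb R^{d-1}$. This proves the claim.

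Thus $\ker T=\{0\}$ and $D_0=0$. If $f\in\mathcal H$ equals a constant $a$ on $C$, the claim applied to $f-(a/b)g$ shows that $f$ is a multiple of $g$. So $g$ spans $\ker T^c$, and equality holds in (1). ∎

The proof of Theorem 3 of [3] uses separation only to identify $C$ with the zero set of $D_0^c$. The centered estimator is therefore strongly consistent for these supports, while the non-centered decision function tends to zero everywhere.

The restriction $d\ge2$ is needed for the learnable sets to differ. On the line, by analyticity, both methods learn exactly the finite sets.

## 5. THE KERNEL MACHINE

Let $P$ be the empirical measure of distinct points $C=\{x_1,\dots,x_n\}$. Let $K_n$ be their Gram matrix and $\mathbf k=(K(x,x_i))_i$, and put $G=(K_n+n\lambda)^{-1}$. The minimization of $\mathcal E$ is kernel ridge regression with all labels equal to one. Hence $M=\mathbf 1^\top G\mathbf 1$, and the minimizer takes the value $\mathbf 1^\top G\mathbf k$ at $x$. The proof of Proposition 1 gives

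$$D_\lambda(x)=1-\mathbf k^\top G\mathbf k,\qquad D^c_\lambda(x)+\lambda=D_\lambda(x)+\frac{(1-\mathbf 1^\top G\mathbf k)^2}{\mathbf 1^\top G\mathbf 1}.$$

At $\lambda=0$ these are the variances of simple kriging (known mean) and ordinary kriging (unknown constant mean) [8]. The magnitude of $C$ is $\operatorname{Mag}(C)=\mathbf 1^\top K_n^{-1}\mathbf 1$, computed with the kernel $e^{-\text{distance}}$. For $x\notin C$, block inversion gives

$$\frac{D_0^c(x)}{D_0(x)}=\frac{\operatorname{Mag}(C\cup\{x\})}{\operatorname{Mag}(C)} .$$

The supports used for the lower bounds in Theorems 1 and 2 are finite, so we obtain the following.

**Corollary 1.** *For every non-empty finite subset $C$ of a Euclidean space and every point $x$,*

$$\operatorname{Mag}(C\cup\{x\})\le2\operatorname{Mag}(C).$$

*Equivalently, for the exponential covariance, the ordinary kriging variance is at most twice the simple kriging variance, for any design. The constant is optimal. For the $\ell_1$ distance on $\mathbb R^d$, the optimal constant lies between $2^{cd}$ and $2^d+2$.*

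## 6. DISCUSSION

The importance of centering depends on the kernel. With the Abel kernel, the two families of set estimators are nested in each other up to an explicit change of threshold, for every data set. With the $\ell_1$-kernel, the two residuals have the same zeros but can differ by a factor exponential in the dimension. With the Gaussian kernel, centering strictly enlarges the class of learnable supports.

The results have three limitations. For finite samples we compare the Tikhonov pair of section 3 and its unregularized limit; other filters, including the hard cut-off, are covered only through their common large-sample limit. The constant $c$ in Theorem 2 is very small, and we do not determine the exact exponential rate. Finally, Theorem 3 concerns the limit decision functions, and does not exclude that a carefully tuned threshold recovers the support from the speed at which the non-centered residual vanishes.

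## APPENDIX

**Lemma 1.** *If $\varepsilon>0$ and $G=K/(\varepsilon+K)\succeq0$, then multiplication by $1-K_x$ has squared norm at most $1+\varepsilon$ on $\mathcal H$, for every $x$.*

*Proof:* Put $G'(z,w)=G(z,x)G(w,x)/G(x,x)$. By the Cauchy–Schwarz inequality, $G-G'\succeq0$. Since $(1-G)K=\varepsilon G$,

$$(1-G')K=\varepsilon G+(G-G')K\succeq0 .$$

With $a=K_x(z)$ and $b=K_x(w)$, we have

$$1-G'(z,w)=\frac{\varepsilon\,\big(1+\varepsilon-(1-a)(1-b)\big)}{(\varepsilon+a)(\varepsilon+b)} .$$

Multiply by the positive semidefinite kernel $(\varepsilon+a)(\varepsilon+b)/\varepsilon$ and apply the multiplier criterion of section 2.1. ∎

The next two lemmas use the subordination formula

$$e^{-ar}=\int_0^\infty e^{-sr^2}\nu_a(s)\,ds,\qquad\nu_a(s)=\frac a{2\sqrt\pi}\,s^{-3/2}e^{-a^2/(4s)},\qquad a>0,\ r\ge0. \tag{8}$$

Here $\nu_a$ is the density of $a^2/(2Z^2)$, with $Z$ standard normal.

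**Lemma 2.** *For the Abel kernel in any dimension, $K/(\frac13+K)\succeq0$.*

*Proof:* The kernel is $3/(3+e^r)$, where $r=|z-w|$. Define

$$\theta_b(s)=\sum_{k\ge1}(-1)^{k-1}k\,b^ku^{k^2},\qquad u=e^{-1/(4s)} .$$

For $r>\ln3$, the geometric series, (8) and Fubini's theorem give

$$\frac3{3+e^r}=\frac1{2\sqrt\pi}\int_0^\infty e^{-sr^2}s^{-3/2}\,\theta_3(s)\,ds. \tag{9}$$

We show that $\theta_3$ is positive and bounded. Then (9) extends to all $r\ge0$ by analyticity and continuity, and it expresses the kernel as a positive mixture of Gaussian kernels.

Let $s\le0.64$, so that $u<0.68$. The terms of $\theta_3$ decrease in modulus from the second on, because their ratios are at most $4.5u^5<1$. Hence

$$\frac{\theta_3(s)}{3u}\ge1-6u^3+27u^8-108u^{15}.$$

The derivative of this polynomial is $-18u^2(1-12u^5+90u^{12})$. The last factor is smallest at $u^7=1/18$, where it equals $1-7\cdot18^{-5/7}>0$. So the polynomial is decreasing, and its value at $0.68$ exceeds $0.015$.

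Let $s\ge0.64$, so that $2/3<u<1$, and put $\ell=\ln3$. Poisson summation gives

$$\sum_{k\in\mathbb Z}(-1)^ke^{\ell k-k^2/(4s)}=\sqrt{4\pi s}\sum_{j\in\mathbb Z\text{ odd}}e^{s(\ell+i\pi j)^2}.$$

This holds for every real $\ell$. Differentiating in $\ell$ at $\ln 3$, we find

$$|\theta_3(s)-\theta_{1/3}(s)|\le8\sqrt\pi\,s^{3/2}\sum_{j=1,3,5,\dots}|\ell+i\pi j|\,e^{-s(\pi^2j^2-\ell^2)} .$$

The right side decreases for $s\ge0.64$. At $s=0.64$ its first term is below $0.095$ and the others sum to less than $10^{-10}$. On the other hand, the series for $\theta_{1/3}$ is alternating with decreasing terms, so

$$\frac13\ge\theta_{1/3}(s)\ge\frac u3-\frac{2u^4}9\ge\frac19 .$$

The last inequality follows from concavity on $[2/3,1]$. Thus $0<\theta_3(s)<1$ in this range. ∎

**Lemma 3.** *For the Abel kernel in any dimension, with $q=K(x,y)$,*

$$\|K_xK_y\|^2\le\tfrac13\,(2q+6q^2-4q^3+q^4).$$

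*Proof:* Take $x=0$, and put $r=|y|$ and $\alpha=\sqrt{7/2}$. We first prove that

$$\|K_0K_y\|^2\le\frac2{\sqrt7}\,(2+\alpha r)\,e^{-\alpha r}. \tag{10}$$

Let $\|\cdot\|_u$ be the norm associated with the kernel $e^{-u|z-w|^2}$. If $f=\int f_u\,\nu_1(u)\,du$ pointwise, then (8), the Cauchy–Schwarz inequality and the membership criterion of section 2.1 give

$$\|f\|^2\le\int_0^\infty\|f_u\|_u^2\,\nu_1(u)\,du. \tag{11}$$

By (8),

$$K_0(z)K_y(z)=\iint e^{-s|z|^2-t|z-y|^2}\nu_1(s)\nu_1(t)\,ds\,dt .$$

Substitute $s=u(1-\xi)/2$ and $t=u(1+\xi)/2$, with $\xi=\tau/\sqrt{1+\tau^2}$, $u>0$ and $\tau\in\mathbb R$. Then

$$\nu_1(s)\nu_1(t)\,ds\,dt=\nu_2(u)\,du\;\frac{e^{-\tau^2/u}}{\sqrt{\pi u}}\,d\tau,$$

$$s|z|^2+t|z-y|^2=u\Big|z-\frac{1+\xi}2y\Big|^2+\frac{ur^2}4(1-\xi^2).$$

So (11) applies to $K_0K_y$ with

$$f_u(z)=\frac{\nu_2(u)}{\nu_1(u)}\,\mathbb E\Big[e^{-ur^2(1-\xi^2)/4}\,e^{-u|z-(1+\xi)y/2|^2}\Big],\qquad\tau\sim N(0,u/2).$$

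We compute $\|f_u\|_u^2$ by the reproducing property, using an independent copy $(\tau',\xi')$. Since $\nu_2^2/\nu_1=(4/\sqrt7)\,\nu_{\sqrt7}$, we obtain

$$\|K_0K_y\|^2\le\frac4{\sqrt7}\,\mathbb E\exp\Big(-\frac{ur^2}2(1-\xi\xi')\Big).$$

Here $u=7/(2Z_0^2)$, $\tau=\sqrt{u/2}\,Z_1$ and $\tau'=\sqrt{u/2}\,Z_2$, with $Z_0,Z_1,Z_2$ independent standard normal variables.

The sign of $\xi\xi'$ is uniform and independent of $(|Z_0|,|Z_1|,|Z_2|)$. Given that it is negative, the expectation is at most $\mathbb E\,e^{-ur^2/2}=e^{-\alpha r}$. When it is positive, we use

$$1-\xi\xi'\ge\sqrt{(1-\xi^2)(1-\xi'^2)}\ge\Big(1+\frac{\tau^2+\tau'^2}2\Big)^{-1}.$$

With $Y=Z_0^2+Z_1^2+Z_2^2$, this gives

$$\frac u2(1-\xi\xi')\ge\frac1{\frac47Z_0^2+\frac12(Z_1^2+Z_2^2)}\ge\frac{\alpha^2}{2Y}.$$

The conditional expectation is then at most

$$\sqrt{\frac2\pi}\int_0^\infty\rho^2e^{-\rho^2/2-\alpha^2r^2/(2\rho^2)}d\rho=(1+\alpha r)e^{-\alpha r}.$$

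Averaging the two cases proves (10).

Since $r=-\ln q$, it remains to check that, on $(0,1]$,

$$\psi(q):=\frac6{\sqrt7}(2-\alpha\ln q)\,q^{\alpha-1}\le p(q):=2+6q-4q^2+q^3 .$$

Both functions are concave there; for $\psi$ this follows from $\frac12<\alpha-1<1$. Thus $\psi$ lies below each of its tangents, and $p$ exceeds a line on an interval if it does so at the endpoints. Three tangents, with coefficients rounded upward, suffice.

| Tangent at | Upper bound for $\psi$ | Interval | Line at the endpoints | $p$ at the endpoints |
|---|---|---|---|---|
| 0.31 | $1.98+4.70q$ | $[0,\,0.37]$ | 1.98, 3.719 | 2, 3.723053 |
| 0.45 | $2.63+2.95q$ | $[0.37,\,0.55]$ | 3.7215, 4.2525 | 3.723053, 4.256375 |
| 0.65 | $3.49+1.38q$ | $[0.55,\,1]$ | 4.249, 4.87 | 4.256375, 5 |

∎

**Lemma 4.** *Let $F$ be entire, with $|F(x+iy)|\le A_0e^{y^2}$ and $F(x)\to0$ as $x\to\pm\infty$. If $b>0$ and $H=F/(\phi-b)$ is entire, then $F=0$.*

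*Proof:* By Hadamard's factorization theorem, $H$ has order at most 2. We use the Phragmén–Lindelöf principle in the following form [16]: a holomorphic function of order at most 2 in a strip, or in a sector of opening less than $\pi/2$, is bounded by any constant that bounds it on the boundary.

Write $z=1+\zeta$ and $\zeta=x+iy$, with $x,y\ge0$. In this quadrant,

$$|\phi(z)|=e^{y^2-(1+x)^2}\,\frac{|\sinh z|}{|z|},\qquad1\le|\sinh z|\le e^{1+x}.$$

As $|\zeta|\to\infty$, we therefore have $\phi\to0$ in the sector $y\le x/2$, and $|\phi|\ge e^{y^2-(1+x)^2}/|z|\to\infty$ in the sector $x\le y/2$. Hence, for some constant $A_1$,

$$|H(z)|\le A_1e^{y^2}\quad(y\le x/2),\qquad|H(z)|\le A_1|z|\,e^{2x^2}\quad(x\le y/2).$$

For $0<\varepsilon\le1/2$, consider $H(z)e^{i\varepsilon\zeta^2}/z$. Since $|e^{i\varepsilon\zeta^2}|=e^{-2\varepsilon xy}$, this function is bounded by $A_1$ where $y\le\varepsilon x$ or $x\le\varepsilon y$. The remaining sector has opening less than $\pi/2$, so the bound holds there too. Letting $\varepsilon\to0$ gives $|H(z)|\le A_1|z|$ in the whole quadrant.

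The function $\phi$ is even and real on the real axis. The same argument applied to $F(-z)$, $\overline{F(\bar z)}$ and $\overline{F(-\bar z)}$ thus gives $H(z)=O(|z|)$ for $|\operatorname{Re}z|\ge1$. In the strip $|\operatorname{Re}z|\le1$, the principle shows that $H(z)/(z+2)$ is bounded. By Liouville's theorem, $H$ is a polynomial. It tends to zero on the real axis, so $H=0$. ∎
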